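# Distribution-free approximation of local polynomial quantile density estimators, uniformly in location and bandwidth

Claude

*Autonomous unpublished manuscript*

**Abstract.** The local polynomial estimators of the quantile function and its derivatives are studied as one process, indexed by location and bandwidth. Its law is approximated, with a finite-sample error bound, by that of the same process computed from uniform data. A bounded number of observations per window suffices, and the support may be unbounded. For the quantile density and its derivatives, pointwise asymptotic normality holds if and only if $nh\to\infty$. For bounded support, a uniform Gaussian approximation holds if and only if $nh/\log^3 n\to\infty$. Asymptotically exact confidence bands are obtained that reach as far into the tails as consistent estimation is possible, with minimax width up to a logarithmic factor.

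## 1 Introduction

Let $X_1,\dots,X_n$ be independent with distribution function $F$, density $f$ and quantile function $Q=F^{-1}$. The quantile density
$$q=Q'=1/(f\circ Q)$$
determines the precision of sample quantiles, see Tukey (1965) and Parzen (1979). Siddiqui (1960) and Bloch and Gastwirth (1968) estimated it by a difference of two order statistics and obtained asymptotic normality. Kernel estimators were studied by Falk (1986), Csörgő et al. (1991) and Jones (1992). Uniform convergence results are due to Xiang (1994) and Cheng (1995), and Viallon (2007) gave limit laws for quantile increments that are uniform in the bandwidth.

Jacobsen and Neumeyer (2026) proposed to fit a local polynomial of order $p$ to the points $(i/n,X_{(i)})$, in analogy to the density estimator of Cattaneo et al. (2020). Their main result (Theorem 2.4) is asymptotic normality at one interior or boundary point, for one bandwidth sequence with
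$$nh^{2p+1}=O(1),\qquad \frac{nh^2}{\log^2 n\,\log\log n}\to\infty. \tag{1}$$
At a boundary, $q$ has to be finite and positive. For unbounded support they prove consistency, and they name uniform rates and confidence bands as work in progress.

The closest results on uniform inference that we know are by Andreyanov and Franguridi (2022) and Franguridi (2022). They construct asymptotically exact bands from a kernel estimator and propose to simulate critical values from uniform samples. They assume compact support, a smooth density bounded away from zero, and a bandwidth between $n^{-1/2}$ and $n^{-1/3}$. In all three papers the lower limit $n^{-1/2}$ comes from the Bahadur–Kiefer remainder.

We replace the pointwise limit theorem by a finite-sample approximation that holds jointly over all locations, bandwidths and orders of derivative. It has the following features.

- The second condition in (1) is replaced by $nh\ge m_0$, where $m_0$ is a constant.
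- The function $q$ may tend to zero or infinity at the endpoints. The condition of Csörgő and Révész (1978) is enough.
- Hölder continuity of $q$ of any order above $1/2$ suffices, and order $1/2$ does not.

We also determine exactly when a Gaussian approximation is valid, and we construct bands over $[k_n/n,1-k_n/n]$ for arbitrarily slowly growing $k_n$.

The approximating law is that of the estimator under uniform data, as in the two papers on bands just cited. Dümbgen and Walther (2008) calibrate multiscale spacings tests in a similar way. For small bandwidths this law is far from Gaussian, so the Gaussian anti-concentration bounds of Chernozhukov et al. (2014) do not apply. We prove an anti-concentration inequality directly for uniform spacings. It adapts Nazarov's argument for the Gaussian surface area of a polytope (Nazarov, 2003; see Klivans et al., 2008). The idea of using only the signs of the coefficients appears in Kane (2014) for the discrete cube.

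Section 2 states the main result. Section 3 treats its sharpness and the confidence bands, and Section 4 concludes. All proofs are in the appendix.

## 2 Definition of the Processes and Main Result

Fix $p\ge1$ and a kernel $K$. Write $t_i=i/n$ and $r_p(x)=(1,x,\dots,x^p)^\top$, and let $e_0,\dots,e_p$ be the standard basis of $\mathbb R^{p+1}$. We call a pair $(u,h)$ of location and bandwidth a *window*. With $x_i=(t_i-u)/h$ put
$$S_{u,h}=\frac1{nh}\sum_{i=1}^n r_p(x_i)r_p(x_i)^\top K(x_i),\qquad w_{v,i}=\frac{v!}{nh}\,e_v^\top S_{u,h}^{-1}r_p(x_i)K(x_i).$$
For $v=0,\dots,p$, the estimator of Jacobsen and Neumeyer (2026) and its noise-free version are
$$\hat Q_h^{(v)}(u)=h^{-v}\sum_i w_{v,i}X_{(i)},\qquad \bar Q_h^{(v)}(u)=h^{-v}\sum_i w_{v,i}Q(t_i).$$
The sums run over those $i\in\{1,\dots,n\}$ with $|t_i-u|\le h$. We write $\hat q_h=\hat Q_h^{(1)}$. By construction,
$$\sum_i w_{v,i}x_i^k=v!\,\mathbf 1\{k=v\},\qquad 0\le k\le p. \tag{2}$$

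To treat bounded and unbounded support together, let $\rho(u)$ be one of the four functions
$$1,\qquad u,\qquad 1-u,\qquad u(1-u).$$
It is chosen to vanish at the endpoints where $q$ may degenerate. Put $\mathcal U=\{u\in[0,1]:\rho(u)>0\}$. At an endpoint belonging to $\mathcal U$, values and derivatives of $Q$ are one-sided limits.

**Assumption 1.** $K$ is a symmetric density that is continuous on $[-1,1]$ and vanishes elsewhere.

**Assumption 2.** $Q$ is differentiable on $\mathcal U$ with $q>0$. For some $\alpha\in(1/2,1]$ and $L>0$,
$$|q(s)-q(t)|\le L\,q(t)\Big(\frac{|s-t|}{\rho(t)}\Big)^\alpha\qquad\text{for } s,t\in\mathcal U,\ |s-t|\le\rho(t)/2 .$$

The next assumption is needed only to control the bias.

**Assumption 3.** $Q$ is $(p+1)$-times continuously differentiable on $\mathcal U$, and $|Q^{(p+1)}|\le Lq/\rho^p$.

**Remark 2.1.** If $|q'|\le\gamma q/\rho$, then integrating $(\log q)'$ gives Assumption 2 with $\alpha=1$ and $L=2\gamma e^\gamma$. For $\rho(u)=u(1-u)$ this is the Csörgő–Révész condition $u(1-u)|f'(Q(u))|/f^2(Q(u))\le\gamma$.

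A window is *admissible* if
$$m_0/n\le h\le\rho(u)/4,$$
where $m_0\ge1$ depends only on $K$ and $p$ and is fixed in the appendix. For such a window let
$$\varepsilon=h/\rho(u),\qquad \ell=\log(1/\varepsilon),\qquad d_0=h+\min(u,1-u),\qquad d_v=h\quad(v\ge1).$$
We define four $\mathbb R^{p+1}$-valued processes indexed by $(u,h)$. The first two are the normalized errors
$$T_v=\sqrt{\frac n{d_v}}\;h^v\,\frac{\hat Q_h^{(v)}(u)-\bar Q_h^{(v)}(u)}{q(u)},\qquad T_v^*=\sqrt{\frac n{d_v}}\;h^v\,\frac{\hat Q_h^{(v)}(u)-Q^{(v)}(u)}{q(u)} .$$
With uniform order statistics $U_{(i)}$ and a Brownian bridge $B$, the other two are
$$Z_v=\sqrt{\frac n{d_v}}\sum_i w_{v,i}(U_{(i)}-t_i),\qquad G_v=\frac1{\sqrt{d_v}}\sum_i w_{v,i}B(t_i).$$
For uniform data, $T=T^*=Z$. The laws of $Z$ and $G$ do not depend on $F$.

For a set $\mathcal W$ of admissible windows and two processes $Y,Y'$, define
$$\operatorname{dist}_{\mathcal W}(Y,Y')=\sup\Big|P\big(Y(u,h)\in\mathcal C_{u,h}\ \forall (u,h)\in\mathcal W\big)-P\big(Y'(u,h)\in\mathcal C_{u,h}\ \forall (u,h)\in\mathcal W\big)\Big|.$$
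The supremum is over all families in which each $\mathcal C_{u,h}$ is the product of a closed interval, for the component $v=0$, and a closed convex subset of $\mathbb R^p$. This distance dominates the Kolmogorov distance between arbitrarily weighted one-sided or two-sided suprema. Finally, for $\phi\ge0$ put
$$\|\phi\|_{\mathcal W}=\sum_{k\ge0}\sup\big\{\phi(u,h):(u,h)\in\mathcal W,\ 2^{-k-1}<\rho(u)\le2^{-k}\big\},$$
with $\sup\emptyset=0$. For $\rho\equiv1$ this is the supremum of $\phi$ over $\mathcal W$.

**Theorem 2.2.** *Let Assumptions 1 and 2 hold. There is a constant $C=C(K,p,\alpha,L)$ such that the following holds for every $n$ and every set $\mathcal W$ of admissible windows.*

*(a) The distribution-free approximation satisfies*
$$\operatorname{dist}_{\mathcal W}(T,Z)\le C\,\big\|\varepsilon^{\alpha-1/2}\ell^{3/2}\big\|_{\mathcal W}.$$

*(b) If Assumption 3 also holds, then*
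$$\operatorname{dist}_{\mathcal W}(T^*,Z)\le C\,\big\|\varepsilon^{\alpha-1/2}\ell^{3/2}+\varepsilon^p\sqrt{nh\ell}\,\big\|_{\mathcal W}.$$

*(c) The Gaussian approximation satisfies*
$$\operatorname{dist}_{\mathcal W}(Z,G)\le C\,\Big\|\varepsilon\ell+\frac{\log^{3/2}(n\rho(u))}{\sqrt{nh}}\Big\|_{\mathcal W}.$$

*(d) With probability at least $1-C\|\varepsilon\ell\|_{\mathcal W}$, one has $|Z_v|\le C(\sqrt\ell+\ell/\sqrt{nd_v})$ on all of $\mathcal W$, for $v=0,\dots,p$.*

The bound in (a) depends on the windows only through $\varepsilon$, and it does not require $nh$ to be large. Part (b) covers studentized bands for every $v\ge1$. Indeed, the inequality $\sqrt{nh^{2v-1}}\,|\hat Q_h^{(v)}-Q^{(v)}|\le z\hat q_h$ is the convex constraint $|T_v^*|\le z(1+T_1^*/\sqrt{nh})$.

Under Assumptions 1–3, Taylor's formula, (2) and Lemma A.1 give
$$h^v\,|\bar Q_h^{(v)}(u)-Q^{(v)}(u)|\le C\,q(u)\,h\,\varepsilon^p. \tag{3}$$
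So (a) and (d) yield a uniform rate. With probability at least $1-C\|\varepsilon^{\alpha-1/2}\ell^{3/2}\|_{\mathcal W}$,
$$h^{v-1}\frac{|\hat Q_h^{(v)}(u)-Q^{(v)}(u)|}{q(u)}\le C\Big(\sqrt{\frac{\ell}{nh}}+\frac{\ell}{nh}+\varepsilon^p\Big)\qquad\text{for all }(u,h)\in\mathcal W,\ 1\le v\le p .$$
This includes local bandwidths selected from $\mathcal W$ by the data.

For a single window let $\sigma_v^2=\operatorname{Var}G_v$. By (2),
$$d_v\sigma_v^2=h\sum_{i,j}w_{v,i}w_{v,j}\min(x_i,x_j)+u(1-u)\mathbf 1\{v=0\}-h^2\mathbf 1\{v=1\}. \tag{4}$$

**Theorem 2.3.** *Let Assumptions 1 and 2 hold, and let $(u_n,h_n)$ be any admissible windows with $\varepsilon\to0$. For each $v\in\{0,\dots,p\}$,*
$$T_v/\sigma_v\xrightarrow{d}\mathcal N(0,1)\qquad\text{if and only if}\qquad nd_v\to\infty .$$
*If Assumption 3 holds and $nh\varepsilon^{2p}\to0$, the same is true for $T_v^*$.*

**Remark 2.4.** It follows that all assertions of Theorem 2.4 in Jacobsen and Neumeyer (2026) remain true when the second condition in (1) is replaced by $nh\to\infty$.

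To see this, note that their assumptions make $q$ positive and Lipschitz on a closed neighborhood of the point considered. Continue $q$ by constants outside it. Then Assumption 2 holds with $\rho\equiv1$. The estimator is unchanged with probability tending to one, because $\max_i|F(X_{(i)})-t_i|\to0$ in probability.

In their notation, the double sum in (4) converges, as a Riemann sum, to $(v!)^2e_v^\top S_p^{-1}\Gamma_pS_p^{-1}e_v$. This gives their three variance formulas, in particular $\sigma_v^2\to\mathcal V_{p,v}$ for $v\ge1$. Their Lemmas A.1 and A.2 need only $h\to0$ and $nh\to\infty$. They give $\bar Q_h^{(v)}-Q^{(v)}=h^{p+1-v}(\mathcal B_{p,v}+o(1))$, and the remainder is negligible when $nh^{2p+1}=O(1)$.

## 3 Discussion of Quantile Density Inference

### 3.1 Bounded Support

Let $\rho\equiv1$, and suppose that $q$ is positive and Lipschitz on $[0,1]$. For $\mathcal W=[0,1]\times[m_0/n,\bar h]$ with $\bar h\le1/4$, Theorem 2.2(a) reads
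$$\operatorname{dist}_{\mathcal W}(T,Z)\le C\,\bar h^{1/2}\log^{3/2}(1/\bar h).$$
One bound thus covers all interior and boundary points and all bandwidths up to $\bar h$. The Gaussian process cannot take the place of $Z$ over this range.

**Theorem 3.1.** *Let Assumptions 1 and 2 hold with $\rho\equiv1$. Let $h\to0$, $nh\ge m_0$ and $\mathcal W=[0,1]\times\{h\}$. Then $\operatorname{dist}_{\mathcal W}(T,G)\to0$ if and only if $nh/\log^3n\to\infty$.*

Necessity rests on Cramér's correction to normal tail probabilities. Fang and Koike (2021) use the same correction for a lower bound in the high-dimensional central limit theorem. The table collects the bandwidth conditions for $h\to0$.

| Approximation | Condition |
|---|---|
| normal, at one point, $v\ge1$ | $nh\to\infty$ (necessary and sufficient) |
| Gaussian process, on $[0,1]$ | $nh/\log^3n\to\infty$ (necessary and sufficient) |
| uniform sample, on $[0,1]$ | $nh\ge m_0$ |

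The smoothness requirement is sharp as well.

**Example 3.2.** Let $q(t)=1+\operatorname{sgn}(t-\frac12)|t-\frac12|^{1/2}$. This function satisfies the inequality in Assumption 2 with $\alpha=1/2$. Take $p=1$, $u=1/2$ and $h=n^{-1/4}$. Then $Z_1\xrightarrow{d}\mathcal N(0,\mathcal V_{1,1})$, whereas
$$T_1\xrightarrow{d}\mathcal N(0,\mathcal V_{1,1}+\kappa^2/4),\qquad \kappa=\frac{\int|x|^{3/2}K(x)\,dx}{\int x^2K(x)\,dx}>0 .$$
So both the distribution-free approximation and Theorem 2.3 fail at $\alpha=1/2$. The extra variance arises because the order statistics in the window share a random displacement of order $n^{-1/2}$.

### 3.2 Unbounded Support

**Example 3.3.** Let $\rho(u)=u(1-u)$. Assumptions 2 and 3 hold for $\alpha=1$ and every $p$ if $q$ is a finite sum of terms $u^a(1-u)^b\varphi(u)$, with $a,b\in\mathbb R$ and $\varphi$ smooth and positive on $[0,1]$. This covers the exponential, logistic, Pareto, Cauchy and Beta$(\frac12,\frac12)$ distributions.

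They also hold for the standard normal distribution. There $q'=Qq^2$, so $q^{(j)}$ equals $q^{j+1}$ times a polynomial of degree $j$ in $Q$. Mills' ratio gives $(1+|Q|)q\le C/\rho$.

For any of these distributions let $u=1-k_n/n$, where $k_n\to\infty$ and $k_n\le n/2$. If $nh\to\infty$ and $nh=o(k_n^{2p/(2p+1)})$, Theorem 2.3 gives
$$\sqrt{nh}\,\big(\hat q_h(u)/q(u)-1\big)\xrightarrow{d}\mathcal N(0,\mathcal V_{p,1}),$$
with the same variance as at a fixed interior point.

We now construct bands, for any of the four choices of $\rho$. The effective sample size at $u$ is $\nu=\nu(u)=n\rho(u)$. Let $k_n\to\infty$ be such that $\mathcal U_n=\{u:\nu(u)\ge k_n\}$ is nonempty. Put
$$h(u)=\rho(u)\,(\nu\log^4\nu)^{-1/(2p+1)},\qquad \delta_n(u)=\sqrt{\frac{\log\nu}{nh(u)}}=\nu^{-\frac p{2p+1}}(\log\nu)^{\frac12+\frac2{2p+1}} .$$
For $\tau\in(0,1)$ let $c_n$ be the $(1-\tau)$-quantile of
$$\sup_{u\in\mathcal U_n}|Z_1(u,h(u))|\big/\sqrt{\log\nu(u)} .$$
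It can be simulated without knowledge of $F$.

**Theorem 3.4.** *(a) Under Assumptions 1–3, $c_n=O(1)$ and*
$$P\Big(\frac{\hat q_{h(u)}(u)}{1+c_n\delta_n(u)}\le q(u)\le\frac{\hat q_{h(u)}(u)}{1-c_n\delta_n(u)}\ \ \forall u\in\mathcal U_n\Big)=1-\tau+O\big((\log k_n)^{-1/2}\big).$$
*The error is uniform over all distributions satisfying Assumptions 2 and 3 with given $\alpha$ and $L$.*

*(b) There is $c=c(p,L)>0$ such that, for all $n$ and $u$ with $\nu(u)\ge1$ and every estimator $\tilde q$,*
$$\sup P\big(|\tilde q/q(u)-1|\ge c\,\nu(u)^{-p/(2p+1)}\big)\ge\tfrac14,$$
*where the supremum is over the same class of distributions.*

By (b), the relative width of the band is minimax at every point, up to a power of $\log\nu(u)$. The range cannot be enlarged, since no estimator is uniformly consistent in ratio where $\nu(u)$ stays bounded.

Stronger undersmoothing gives a polynomial coverage error. If $\alpha=1$ and $h(u)=\rho(u)\nu^{-1/(2p)}$, the bound in Theorem 2.2(b) is $O(k_n^{-1/(4p)}\log^{3/2}k_n)$.

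## 4 Concluding Remarks

The local polynomial estimator can be calibrated with uniform samples over all locations and bandwidths at once, including bandwidths at which Gaussian calibration fails. The bandwidth conditions in Theorems 2.3 and 3.1, the Hölder threshold $1/2$ and the range in Theorem 3.4 are sharp.

We do not claim that the rate in Theorem 2.2(a) or the logarithmic factor in the width of the band is optimal. Windows that reach an endpoint at which $q$ degenerates are not covered, and we have not studied the procedure numerically.

## A Proofs

We may take $X_i=Q(U_i)$ with independent uniform $U_i$. Put $N=n+1$, $U_{(0)}=0$, $U_{(N)}=1$ and
$$\Delta_i=U_{(i)}-t_i,\qquad D_j=U_{(j)}-U_{(j-1)},\qquad D(I)=\sum_{j\in I}D_j,\qquad \Xi(I)=ND(I)-|I|$$
for $I\subset\{1,\dots,N\}$. An *interval* of indices is a set of consecutive integers.

Let $\xi_1,\dots,\xi_N$ be independent standard exponential variables with sum $\Sigma$. Then $\xi/\Sigma$ is distributed as $D$ and is independent of $\Sigma$. The positive constants $c,C$ may change from line to line. Up to Lemma A.4 they depend only on $K$ and $p$.

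Let $\Lambda=\{\pm e_0\}\cup\{\lambda\in\mathbb R^{p+1}:\lambda_0=0,\ |\lambda|=1\}$. For an admissible window and $\lambda\in\Lambda$, put $d=h$ if $\lambda_0=0$ and $d=d_0$ otherwise. Define
$$w_i=\sum_v\lambda_vw_{v,i},\qquad A_j=\begin{cases}\sum_{i\ge j}w_i,&u\le1/2,\\ -\sum_{i<j}w_i,&u>1/2,\end{cases}\qquad 1\le j\le N,$$
and the interval $J\subset\{1,\dots,N\}$ by
$$J=\begin{cases}\{j:|t_j-u|\le h\},&\lambda_0=0,\\ \{j:t_j\le u+h\},&\lambda=\pm e_0,\ u\le1/2,\\ \{j:t_j\ge u-h\},&\lambda=\pm e_0,\ u>1/2.\end{cases}$$
Then $|J|\le3nd$ and $|J|\le n(\frac12+h)+2$. Since $A_j-A_{j+1}=w_j$, summation by parts gives
$$\sum_{i=1}^nw_iy_i=\sum_{j=1}^NA_j(y_j-y_{j-1})+A_1y_0-A_Ny_N \tag{5}$$
for all real $y_0,\dots,y_N$.

**Lemma A.1.** *If $m_0$ is large enough, then $S_{u,h}$ is invertible and the following holds.*

*(i) $\sum_i|w_i|\le C$, and $A_j=0$ for $j\notin J$. If $\lambda_0=0$ and $A_j\ne0$, then $2\le j\le n$ and $t_{j-1},t_j\in[u-h,u+h]$.*

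*(ii) For every real $b$, each of the sets $\{j:A_j>b\}$ and $\{j:A_j\le b\}$ is a union of at most $p+1$ intervals.*

*(iii) For some $c_0=c_0(K,p)>0$, the set $J\setminus\{N\}$ contains an interval of at least $c_0nd$ indices on which $|A_j|\ge c_0$.*

*Proof.* Write $m=nh$. Choose a nondegenerate closed interval $I_0\subset(0,1)$ on which $K\ge c$, and replace it by $-I_0$ if $u>1/2$. As $h\le1/4$, the $x_i$ form a grid of mesh $1/m$ throughout $I_0$.

For a unit vector $a$, equivalence of norms gives $\max_{I_0}|a^\top r_p|\ge c$, and the derivative of $a^\top r_p$ is bounded on $I_0$. Hence $a^\top r_p$ has constant sign and modulus at least $c$ on a subinterval of length $c$. For large $m_0$ this subinterval contains at least $cm$ consecutive points $x_i$. At most $2m+1$ points lie in $[-1,1]$, so the eigenvalues of $S_{u,h}$ lie in $[c,C]$. Therefore
$$w_i=m^{-1}a^\top r_p(x_i)K(x_i)\qquad\text{with } c\le|a|\le C .$$
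This gives $\sum|w_i|\le C$. The rest of (i) follows from the support of $K$ and from $\sum_iw_i=\lambda_0$, see (2).

The $w_i$ change sign at most $p$ times. So $(A_j)$ consists of at most $p+1$ monotone pieces, which proves (ii).

On the run of at least $cm$ indices found above, $A_j$ is monotone with steps of size at least $c/m$. Hence $|A_j|\ge c$ throughout the first quarter or throughout the last quarter of the run. This proves (iii) if $d\le3h$. If $d>3h$, then $\lambda=\pm e_0$. In that case $|A_j|=1$ for $t_j\le u-h$ if $u\le1/2$, and for $t_j>u+h$ if $u>1/2$. There are at least $n(d-2h)-1\ge nd/4$ such indices $j\le n$. ∎

The next lemma replaces Gaussian anti-concentration. It places no restriction on the number of linear forms or on the size of their coefficients.

**Lemma A.2.** *Let $\mathcal A\subset\mathbb R^N\setminus\{0\}$ be nonempty, let $\mathcal P$ be the family of the sets $\{j:a_j>0\}$ with $a\in\mathcal A$, and put*
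$$\Psi=\sup_{a\in\mathcal A}\frac{\sum_ja_jD_j}{\sum_j|a_j|D_j},\qquad \Gamma=E\max_{\Pi\in\mathcal P}|\Xi(\Pi)| .$$
*Then $P(|\Psi|\le\eta)\le6\eta\Gamma$ for $0<\eta\le1/2$.*

*Proof.* For $y\in(0,\infty)^N$ and $\Pi\in\mathcal P$, let $\psi_\Pi(y)\in[-\infty,\infty]$ be the supremum of
$$\log\frac{\sum_ja_j^+y_j}{\sum_ja_j^-y_j}$$
over all $a\in\mathcal A$ with $\{j:a_j>0\}=\Pi$. Put $\psi=\max_\Pi\psi_\Pi$. These functions are lower semicontinuous and invariant under scalar multiplication, and $\Psi=\tanh(\psi(D)/2)$.

Order the finite family $\mathcal P$. For real $s$, let $R_\Pi(s)$ be the set of $y$ such that $\psi(y)>s$ and $\Pi$ is the first maximizer. For fixed $s$ these sets partition $\{\psi>s\}$.

Let $t>0$, and multiply the coordinates of $y$ in $\Pi$ by $e^t$. This increases $\psi_\Pi$ by exactly $t$. It increases every other $\psi_{\Pi'}$ by at most $t$, since numerators grow by a factor of at most $e^t$ and denominators do not decrease. So the map sends $R_\Pi(s)$ into $R_\Pi(s+t)$.

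Take $D=\xi/\Sigma$. A change of variables, the bound $e^x\ge1+x$ and the identity $E[\xi_j\mid D]=ND_j$ give
$$\begin{aligned}P\big(D\in R_\Pi(s+t)\big)&\ge E\Big[\mathbf 1\{\xi\in R_\Pi(s)\}\exp\Big(t|\Pi|-(e^t-1)\sum_{j\in\Pi}\xi_j\Big)\Big]\\&\ge E\Big[\mathbf 1\{D\in R_\Pi(s)\}\big(1-t\,\Xi(\Pi)-N(e^t-1-t)\big)\Big].\end{aligned}$$
Summing over $\Pi$ we obtain
$$P(s<\psi(D)\le s+t)\le t\Gamma+N(e^t-1-t).$$
Apply this to $k$ subintervals of length $t/k$ and let $k\to\infty$. The second term disappears, so $\psi(D)$ falls into any bounded interval with probability at most $\Gamma$ times its length. Finally, $|\Psi|\le\eta$ implies $|\psi(D)|\le\log\frac{1+\eta}{1-\eta}\le3\eta$. ∎

**Lemma A.3.** *Let $H\subset\{1,\dots,N\}$ be an interval, and let $k\ge1$ and $x\ge1$. With probability at least $1-C(1+|H|/k)e^{-x}$, all intervals $I\subset H$ satisfy*
$$|\Xi(I)|\le C(\sqrt{kx}+x)\ \text{ if }|I|\le k,\qquad D(I)\ge\frac{k}{2en}\,e^{-2x/k}\ \text{ if }|I|\ge k .$$

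*Proof.* Since $|\Xi|\le N$, for the first bound we may assume $x\le N/25$. Every interval $I\subset H$ with $|I|\le k$ lies in one of at most $1+|H|/k$ fixed intervals of length at most $2\lceil k\rceil$. Apply Bernstein's maximal inequality to each of them, and to the full sum. Outside an event of the stated probability,
$$\Big|\sum_{j\in I}(\xi_j-1)\Big|\le C(\sqrt{kx}+x)\quad\text{for all such } I,\qquad |\Sigma-N|\le2(\sqrt{Nx}+x)\le N/2 .$$
The first bound now follows from
$$\Xi(I)=\frac N\Sigma\sum_{j\in I}(\xi_j-1)+|I|\,\frac{N-\Sigma}\Sigma .$$

For the second bound, cut $H$ into consecutive blocks of $k'=\lceil k/2\rceil$ indices. Every interval with $|I|\ge k$ contains a full block $I'$. For $0<y<1$,
$$P(D(I')\le y)=P(\operatorname{Bin}(n,y)\ge k')\le(eny/k')^{k'} .$$
Take $y=k'e^{-x/k'}/(en)$ and sum over the blocks. ∎

We now divide the triples $(u,h,\lambda)\in\mathcal W\times\Lambda$ into *cells*. Two triples belong to the same cell if they agree on whether $u\le1/2$, on whether $\lambda_0=0$, and on the dyadic intervals $(2^{-k-1},2^{-k}]$ that contain $\rho(u)$, $h$ and $d$.

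Within a cell, $\rho=\rho(u)$, $h$, $d$, $\varepsilon$ and $\ell$ vary only by bounded factors. In case distinctions, and in bounds that hold up to constants, we evaluate them at one fixed member. Note that
$$h\le d\le3\rho,\qquad \ell\le1/\varepsilon\le n\rho .$$
In particular, at most $C\ell$ cells share the same dyadic ranges of $\rho$ and $h$. For a cell put
$$\zeta=\sqrt{nd\ell}+\ell,\qquad \theta=\begin{cases}1,&nd\ge\ell,\\ \varepsilon^{1/4},&nd<\ell,\end{cases}$$
and for each of its members put $V=\sum_j|A_j|D_j$.

**Lemma A.4.** *For large $m_0$ there is $\varepsilon_0>0$ such that every cell with $\varepsilon\le\varepsilon_0$ has the following properties.*

*(i) There is an event $\Omega$ with $P(\Omega^c)\le C\varepsilon$ on which, for every member, every interval $I\subset J$ and every $i\in J\setminus\{N\}$,*
$$\Big|D(I)-\frac{|I|}n\Big|\le\frac{C\zeta}n,\qquad |\Delta_i|\le C\sqrt{\frac{\rho\ell}n},\qquad V\ge c\,d\,\theta . \tag{6}$$

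*(ii) Let $Y$ be a process on the same probability space, let $\eta>0$, and let $\Omega'$ be an event. Suppose that on $\Omega\cap\Omega'$*
$$\sqrt{d/n}\;|\lambda^\top(Y-Z)|\le\eta V\qquad\text{for every member.} \tag{7}$$
*Then, for any thresholds $z=z(u,h,\lambda)\in(-\infty,\infty]$, the symmetric difference of the events*
$$\{\lambda^\top Y\le z\text{ for every member}\}\quad\text{and}\quad\{\lambda^\top Z\le z\text{ for every member}\}$$
*has probability at most $C(\eta\zeta+\varepsilon)+P(\Omega'^c)$.*

*Proof.* (i) Since $\min(u,1-u)\le2\rho(u)$, all sets $J$ of the cell lie in one interval $H$ with $|H|\le Cn\rho$ that contains $1$ or $N$. Apply Lemma A.3 three times with $x=2\ell$, taking $k=6nd$, $k=|H|$ and $k=c_0nd/2$. In each case $1+|H|/k\le C/\varepsilon$, so the exceptional probability is at most $C\varepsilon$.

The first two applications give the first two bounds in (6), where we use $\ell\le n\rho$. The third, together with Lemma A.1(iii), gives $V\ge cd\exp(-8\ell/(c_0nd))$. We fix $m_0\ge32/c_0$, large enough for Lemma A.1. Then $V\ge cd\theta$.

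(ii) Discard the members with $z=\infty$. If none remains, there is nothing to prove. By (5) and $\sum_jD_j=1$, each remaining member has a deterministic number $b$ with
$$\sqrt{d/n}\,(\lambda^\top Z-z)=\sum_j(A_j-b)D_j .$$
For small $\varepsilon_0$ we have $|J|\le0.6n$. Since $\zeta/n\le C\sqrt{\varepsilon\ell}$, we also have $D(J)\le3/4$ on $\Omega$. The $A_j$ vanish outside $J$, so $V':=\sum_j|A_j-b|D_j\ge|b|/4$. Therefore
$$V\le V'+|b|\le5V'\qquad\text{on }\Omega .$$

Let $\mathcal A$ consist of the vectors $(A_j-b)_j$, which are nonzero by Lemma A.1, and define $\Psi$ as in Lemma A.2. The event for $Z$ is $\{\Psi\le0\}$. On $\Omega\cap\Omega'$, condition (7) shows that the event for $Y$ occurs if $\Psi<-5\eta$ and fails if $\Psi>5\eta$. So the two events can differ there only if $|\Psi|\le5\eta$.

It remains to bound $\Gamma$. Let $\Pi=\{j:A_j>b\}$. If $b\ge0$, then $\Pi\subset J$. If $b<0$, then $\Pi^c\subset J$, and $\Xi(\Pi)=-\Xi(\Pi^c)$. By Lemma A.1(ii), in both cases
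$$|\Xi(\Pi)|\le(p+1)\max\{|\Xi(I)|: I\subset H\text{ an interval},\ |I|\le6nd\}.$$
Integrating the tail bound of Lemma A.3 gives $\Gamma\le C\zeta$. If $5\eta\le1/2$, Lemma A.2 completes the proof. Otherwise the claim is trivial, because $\zeta\ge1$. ∎

For the Gaussian approximation we use Theorem 1.1 of Csörgő et al. (1986). It provides positive constants $a_1,a_2,a_3,n_0$ and a probability space carrying the $U_i$ and Brownian bridges $B=B_n$ such that
$$P\Big(\max_{1\le i\le k}|n\Delta_i-\sqrt n\,B(t_i)|>a_1\log k+x\Big)\le a_2e^{-a_3x} \tag{8}$$
for $n_0\le k\le n$ and $0\le x\le\sqrt k$. The same bound holds for the maximum over $n-k\le i\le n$.

**Proof of Theorem 2.2.** We may assume that $\varepsilon\le\varepsilon_0$ on $\mathcal W$ for a sufficiently small constant $\varepsilon_0$. Otherwise all four claims follow by enlarging $C$.

Each nonempty set $\mathcal C_{u,h}$ is an intersection of half-spaces $\{y:\lambda^\top y\le z(u,h,\lambda)\}$ with $\lambda\in\Lambda$. The events in the definition of $\operatorname{dist}_{\mathcal W}$ are therefore intersections, over the cells, of the events in Lemma A.4(ii). They are measurable, being given by closed sets of values of a finite-dimensional vector. So it suffices to verify (7) in each cell and to add the resulting bounds.

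*(a)* Continue $q$ as a constant beyond any endpoint belonging to $\mathcal U$, and put $g(t)=q(t)/q(u)-1$. Since $\rho$ is 1-Lipschitz, Assumption 2 gives
$$|g(s)-g(t)|\le C(|s-t|/\rho)^\alpha\qquad\text{if }|s-u|,\,|t-u|\le\rho(u)/8. \tag{9}$$
Moreover, $g(u)=0$ and
$$\sqrt{d/n}\;\lambda^\top(T-Z)=\sum_iw_iR_i,\qquad R_i=\int_{t_i}^{U_{(i)}}g(t)\,dt .$$
We work on $\Omega$ and consider only indices with $|t_i-u|\le h$. By (6), every argument of $g$ below is within distance $C\rho\,(\varepsilon+\sqrt{\varepsilon\ell/(nh)})$ of $u$. For small $\varepsilon_0$, (9) applies, and at these arguments
$$|g|\le C\omega,\qquad \omega=\Big(\varepsilon+\sqrt{\frac{\varepsilon\ell}{nh}}\Big)^\alpha .$$

*Case 1: $\lambda_0=0$ and $nh\ge\ell$.* Fix an index $i_0$ in the window. Then
$$R_i-R_{i_0}=\int_{\Delta_{i_0}}^{\Delta_i}g(t_i+s)\,ds+\int_0^{\Delta_{i_0}}\big(g(t_i+s)-g(t_{i_0}+s)\big)\,ds .$$
By (6), $|\Delta_i-\Delta_{i_0}|\le C\zeta/n$. Here $\omega\le C\varepsilon^{\alpha/2}\le C\varepsilon^{\alpha-1/2}$ and $\zeta\le2\sqrt{nh\ell}$. Since $\sum_iw_i=0$,
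$$\Big|\sum_iw_iR_i\Big|\le C\Big(\frac{\omega\zeta}n+\varepsilon^\alpha\sqrt{\frac{\rho\ell}n}\Big)\le C\varepsilon^{\alpha-1/2}\sqrt{\frac{h\ell}n}.$$
As $V\ge ch$, condition (7) holds with $\eta=C\varepsilon^{\alpha-1/2}\sqrt{\ell/(nh)}$. Hence $\eta\zeta\le C\varepsilon^{\alpha-1/2}\ell$.

*Case 2: $\lambda_0=0$ and $nh<\ell$.* By (5) and Lemma A.1(i),
$$\Big|\sum_iw_iR_i\Big|=\Big|\sum_jA_j\Big(\int_{U_{(j-1)}}^{U_{(j)}}g-\int_{t_{j-1}}^{t_j}g\Big)\Big|\le C\omega V+C\varepsilon^\alpha h .$$
We have $\omega\le C(\varepsilon\ell)^{\alpha/2}$ and $h\le C\varepsilon^{-1/4}V$. So (7) holds with $\eta=C((\varepsilon\ell)^{\alpha/2}+\varepsilon^{\alpha-1/4})$. Since $\zeta\le2\ell$, we get $\eta\zeta\le C\varepsilon^{\alpha-1/2}\ell^{3/2}$.

*Case 3: $\lambda=\pm e_0$.* One of the intervals $\{1,\dots,i\}$ and $\{i+1,\dots,N\}$ lies in $J$, so (6) gives $|\Delta_i|\le C\zeta/n$. By (9),
$$|R_i|\le C\,\frac\zeta n\Big(\varepsilon+\frac\zeta{n\rho}\Big)^\alpha .$$
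Thus (7) holds with an $\eta$ satisfying
$$\eta\zeta\le\frac{C\zeta^2}{nd\theta}\Big(\varepsilon+\frac\zeta{n\rho}\Big)^\alpha\le\begin{cases}C\ell\big(\varepsilon^\alpha+(\varepsilon\ell d/\rho)^{\alpha/2}\big),&nd\ge\ell,\\ C\ell^3\varepsilon^{\alpha-1/4},&nd<\ell.\end{cases}$$
The sum over the at most $C\ell$ dyadic ranges of $d\in[h,3\rho]$ is at most
$$C\ell^4\varepsilon^{\alpha-1/4}+C\ell(\varepsilon\ell)^{\alpha/2}\le C\varepsilon^{\alpha-1/2}\ell^{3/2}.$$

Altogether, the cells with given dyadic ranges of $\rho$ and $h$ contribute at most $C\varepsilon^{\alpha-1/2}\ell^{3/2}$. This includes their exceptional probabilities, which add up to at most $C\varepsilon\ell$. For a fixed range of $\rho$, the sum over the ranges of $h$ is bounded by a multiple of the term with the largest $h$, because
$$\sum_{j\ge0}(2^{-j}\varepsilon)^{\alpha-1/2}(\ell+j)^{3/2}\le C\varepsilon^{\alpha-1/2}\ell^{3/2}.$$
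Summing over the ranges of $\rho$ proves (a).

*(b)* By (3), $\sqrt{d/n}\,|\lambda^\top(T^*-T)|\le Ch\varepsilon^p$. So (7) holds for $T^*$ after adding $Ch\varepsilon^p/(d\theta)$ to $\eta$. The product $\eta\zeta$ increases by at most
$$C\varepsilon^p\sqrt{nh\ell}\,\sqrt{h/d}\quad\text{if }nd\ge\ell,\qquad C\varepsilon^{p-1/4}\ell\quad\text{if }nd<\ell .$$
The sum over the ranges of $d$ is at most $C\varepsilon^p\sqrt{nh\ell}+C\varepsilon^{1/2}$. Now sum over $h$ and $\rho$ as in (a).

*(c)* We may assume $nh\ge\log^3(n\rho)$ on $\mathcal W$, since otherwise the bound is trivial. As $\ell\le\log(n\rho)$, every cell then has $nd\ge\ell$.

Work on the probability space of (8). Take $k=\min(n,\lceil Cn\rho\rceil)$, large enough to cover the indices of the cell, and $x=a_3^{-1}\log k$. This choice is permitted because $k\ge1/\varepsilon$ is large. On an event $\Omega'$ with $P(\Omega'^c)\le C\varepsilon$ we obtain
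$$\sqrt{d/n}\;|\lambda^\top(G-Z)|\le C\log(n\rho)/n .$$
Hence (7) holds with $\eta=C\log(n\rho)/(nd)$, and $\eta\zeta\le C\log^{3/2}(n\rho)/\sqrt{nd}$. The sums of these terms over $d\ge h$ and then over $h$ are geometric, and they are bounded by a multiple of the term with the smallest $h$. The exceptional probabilities add up to at most $C\|\varepsilon\ell\|_{\mathcal W}$.

*(d)* On $\Omega$ we have $|\Delta_i-\Delta_{i_0}|\le C\zeta/n$ if $\lambda_0=0$, and $|\Delta_i|\le C\zeta/n$ otherwise. In both cases $|\sum_iw_i\Delta_i|\le C\zeta/n$, that is, $|\lambda^\top Z|\le C\zeta/\sqrt{nd}$. Summing $P(\Omega^c)$ over the cells gives the claim. ∎

**Proof of Theorem 2.3.** By Theorem 2.2(a) for a single window, we may replace $T_v$ by $Z_v$. Take $\lambda=e_v$. By (5) and the covariance of the increments of $B$,
$$nd\,\sigma_v^2=\min_b\sum_{j=1}^n(A_j-b)^2 .$$
The $A_j$ are bounded and at most $3nd$ of them are nonzero. At least $c_0nd$ of them have modulus at least $c_0$, and eventually at least $0.4n$ of them vanish. Hence $c\le\sigma_v^2\le C$.

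Let $\bar A=N^{-1}\sum_{j\le N}A_j$. Then $\sum_{j\le N}(A_j-\bar A)^2=nd\,\sigma_v^2+O(1)$. By (5), in distribution,
$$Z_v=\frac n\Sigma\,\frac1{\sqrt{nd}}\sum_{j=1}^N(A_j-\bar A)(\xi_j-1)+EZ_v .$$
Since $|E\Delta_i|\le1/n$, we have $EZ_v=O((nd)^{-1/2})$. If $nd\to\infty$, Lindeberg's theorem gives the normal limit.

Suppose instead that $nd$ is bounded along a subsequence. Then $\bar A=O(1/n)$, and only boundedly many $A_j$ are nonzero. Along a further subsequence, $Z_v/\sigma_v$ converges in law to a finite sum $b_0+\sum_{j=1}^kb_j\xi_j$. Its characteristic function has modulus $\prod_{j=1}^k(1+b_j^2s^2)^{-1/2}$, so it is not standard normal.

The statement for $T_v^*$ follows from (3). ∎

**Proof of Theorem 3.1.** Sufficiency follows from Theorem 2.2(a) and (c).

For necessity write $m=nh$, and pass to a subsequence along which $m\le M\log^3n$ for some $M$. If $m$ does not tend to infinity, Theorem 2.3 already rules out the Gaussian approximation. So assume $m\to\infty$. By Theorem 2.2(a) it suffices to separate $Z$ from $G$.

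Put $y=\delta m^{1/6}$ and $k=\lceil1/(1-\Phi(y))\rceil$, where $\Phi$ is the standard normal distribution function. For a small fixed $\delta>0$ we have $k\le\sqrt n$ eventually. So there are $k$ disjoint windows inside $(0,1)$ that are centered at design points.

In such a window $\sum_ix_iK(x_i)=0$. Thus $S_{u,h}e_1$ has zeroth component zero, and the weights $x_iK(x_i)/m$ are a positive multiple of the $w_i$ for some $\lambda\in\Lambda$ with $\lambda_0=0$. For this $\lambda$ all $A_j$ are nonnegative. Put $a_j=A_j/(\sum_iA_i^2)^{1/2}$. Lemma A.1 and Hölder's inequality give
$$0\le a_j\le Cm^{-1/2},\qquad \sum_ja_j^3\ge(2m+1)^{-1/2}.$$

Let $W=\sum_ja_j(\xi_j-1)$. The copies $W_1,\dots,W_k$ belonging to the $k$ windows are independent and identically distributed. For $y'=y+n^{-1/4}$ we claim Cramér's relation
$$P(W>y')=(1-\Phi(y'))\exp\Big(\frac{y'^3}3\sum_ja_j^3\Big)(1+o(1)). \tag{10}$$
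For $s=O(m^{1/6})$, the cumulant generating function of $W$ is
$$\chi(s)=\frac{s^2}2+\frac{s^3}3\sum_ja_j^3+O(s^4/m),$$
and $\chi'(s)=y'$ has a solution $s=y'+O(y'^2/\sqrt m)=y'+o(1)$. Under the law tilted by $e^{sW}$, the variable $W$ is again a sum of independent scaled and shifted exponentials. It has mean $y'$, variance $1+o(1)$ and Berry–Esseen error $O(m^{-1/2})$. Therefore
$$P(W>y')=e^{\chi(s)-sy'}E_s\big[e^{-s(W-y')}\mathbf 1\{W>y'\}\big]=e^{\chi(s)-sy'}\Big(\frac{1+o(1)}{y'\sqrt{2\pi}}+O(m^{-1/2})\Big).$$
Since $\chi(s)-sy'=-y'^2/2+y'^3\sum_ja_j^3/3+o(1)$, this proves (10).

By (5), $\sum_ja_j(nD_j-1)$ is a linear form in $(Z_1,\dots,Z_p)$. Consider the event that this form is at most $y$ in all $k$ windows. With $D=\xi/\Sigma$, it is the event
$$\max_lW_l\le y+(\Sigma/n-1)\Big(y+\sum_ja_j\Big)=y+o_P(n^{-1/4}).$$
By (10), the upper limit of its probability is at most $\exp(-e^{\delta^3/5})<e^{-1}$.

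The same linear forms in $G$ are $\sqrt n\sum_ja_j(B(t_j)-B(t_{j-1}))$. Writing the bridge in terms of a Brownian motion shows that they are independent standard normal variables plus a common term of order $O_P(\sqrt{m/n})$. So the probability of the corresponding event tends to $e^{-1}$. ∎

**Proof for Example 3.2.** Here $q(u)=1$. With $R_i$ as in the proof of Theorem 2.2,
$$R_i=\sqrt h\,\operatorname{sgn}(x_i)|x_i|^{1/2}\Delta_i+O(|\Delta_i|^{3/2}).$$
Since $\max_i|\Delta_i|=O_P(n^{-1/2})$ and $\sqrt{n/h}\;n^{-3/4}\to0$,
$$T_1=Z_1+\sum_iw_{1,i}\operatorname{sgn}(x_i)|x_i|^{1/2}\sqrt n\,\Delta_i+o_P(1).$$
By (8) with $k=n$, the continuity of $B$ and a Riemann sum approximation, this equals $G_1+\kappa B(\frac12)+o_P(1)$. Finally, $\operatorname{Var}G_1\to\mathcal V_{1,1}$, and $\sum_iw_{1,i}=0$ gives $\operatorname{Cov}(G_1,B(\frac12))=O(\sqrt h)$. ∎

**Proof of Theorem 3.4.** *(a)* For large $n$ the set $\mathcal W=\{(u,h(u)):u\in\mathcal U_n\}$ consists of admissible windows. On it,
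$$\varepsilon\le\nu^{-1/(2p+1)},\qquad \ell\le\log\nu\le nh,\qquad \varepsilon^p\sqrt{nh\ell}\le(\log\nu)^{-3/2}.$$
Dyadic ranges of $\rho$ are dyadic ranges of $\nu$. So the bound in Theorem 2.2(b) is at most
$$C\sum_{j\ge0}(\log k_n+j)^{-3/2}\le C(\log k_n)^{-1/2}.$$
Likewise $\|\varepsilon\ell\|_{\mathcal W}\to0$, and Theorem 2.2(d) gives $c_n=O(1)$. Hence $c_n\delta_n<1$ on $\mathcal U_n$ for large $n$. The band then covers $q$ exactly when $|T_1^*|\le c_n\sqrt{\log\nu}$ on $\mathcal W$.

The supremum that defines $c_n$ is a nonzero seminorm of $(\Delta_1,\dots,\Delta_n)$. Its level sets are Lebesgue null, so its law has no atoms. The corresponding event for $Z$ therefore has probability exactly $1-\tau$, which proves (a).

*(b)* We use Le Cam's two-point method. By reflection assume $u\le1/2$. Fix a smooth even function $\varphi$ with support in $[-1,1]$ and $0\le\varphi\le\varphi(0)=1$. For a small $c_1>0$ put
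$$a=\tfrac1{12}\rho(u)\nu^{-1/(2p+1)},\qquad \delta=c_1\nu^{-p/(2p+1)} .$$
Let $q_0\equiv1$ and
$$q_1(t)=1+\delta\Big(\varphi\Big(\frac{t-u}a\Big)-\beta\,\varphi\Big(\frac{t-u}a-2\Big)\Big),$$
where $\beta\in[\frac12,1]$ is chosen so that $\int_0^1q_1=1$. These are the quantile densities of two distributions $P_0,P_1$ on $[0,1]$.

On the support of $q_1-1$ we have $\rho(t)\le2\rho(u)$, so
$$|q_1^{(j)}(t)|\le C\delta a^{-j}\le Cc_1\rho(t)^{-j},\qquad 1\le j\le p .$$
By Remark 2.1, both distributions belong to the class if $c_1=c_1(p,L)$ is small.

Let $f_1$ be the density of $P_1$. Substituting the quantile function of $P_1$ gives
$$\int_0^1(1/f_1-1)^2f_1\,dx=\int_0^1(q_1-1)^2\,dt\le4a\delta^2\le c_1^2/n .$$
So the total variation distance between $P_0^{\otimes n}$ and $P_1^{\otimes n}$ is at most $\frac12(e^{c_1^2}-1)^{1/2}\le\frac12$ for small $c_1$.

Since $q_1(u)=1+\delta$ and $\delta\le1$, the events $\{|\tilde q/q_j(u)-1|<\delta/4\}$ for $j=0,1$ are disjoint. One of them therefore fails with probability at least $1/4$ under the corresponding distribution. ∎
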